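\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Gradient Descent on Overparametrized ReLU Networks\\ Loses a Logarithm on Noiseless Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case generalization error of a very wide single hidden layer ReLU network trained to zero squared loss by gradient descent (GD). The $n$ inputs lie on the sphere of radius $\sqrt d$ in $\mathbb{R}^d$, and the labels are noiseless values of a function in the unit ball of the neural tangent kernel space. Satpathi and Srikant proved a bound that decays as $n^{-1/2}$. Matrix concentration improves it to $O(d\log n/n)$, while the best learning rule has error $\Theta(d/n)$. We show that the error of GD is $\Theta(d\log\min\{n,d\}/n)$ for all $n,d\ge2$, and that it equals $(1+o(1))\,d\log n/(8n)$ when $d\ge n^2$. The lower bound holds with probability tending to one for a linear target that is fixed before the data are drawn. Its constant is the largest that any kernel with the same diagonal can have. The logarithm disappears if the bias input is raised from $1$ to $\sqrt d$.
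\end{abstract}

\section{Introduction}
A sufficiently wide ReLU network trained by GD behaves like its linearization at initialization \cite{jacot,du}. Satpathi and Srikant \cite{ss} showed that its weights converge to a point near the minimum norm interpolator of the linearized model. They used this to bound the generalization error on noiseless data by a multiple of $n^{-1/2}$. Their bound holds for every input distribution and for every target of bounded norm in the reproducing kernel Hilbert space (RKHS) of the Neural Tangent Kernel (NTK). We ask for the best bound that holds under the same hypotheses.

The answer is known up to a logarithm. If the kernel is normalized to have unit diagonal, no learning rule does better than order $1/n$, ridge regression attains $1/n$, and the minimum norm interpolator attains $\log n/n$. One might expect this logarithm to be an artifact. It comes from a bound that holds for all targets simultaneously, and the usual example showing that such a bound is tight places the target in a region that the sample has missed. In a learning problem the target is fixed first.

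We show that the logarithm is real. The NTK is the sum of an even kernel and a linear kernel. By placing inputs in antipodal pairs we make the linear part almost singular in one direction. The interpolator then moves a constant fraction of the norm of the target onto whichever inputs were missed. We also prove two upper bounds, which show that this example has the correct order for all $n$ and $d$, and the correct constant when $d$ is large. Thus the implicit regularization of GD is worse than explicit regularization by an unbounded factor, even when there is no noise to overfit.

\subsection{Related work}
\begin{itemize}
\item \textbf{Upper bounds for noiseless interpolation:} The bounds in \cite{arora,ss} have order $n^{-1/2}$. Rates of $1/n$ up to logarithms follow from \cite{sst}. The best distribution-free bound we know for the minimum norm interpolator is $O(\log(n/\delta)/n)$ with probability $1-\delta$; see \cite[Theorem 3.3]{long}. We find its sharp leading constant for fixed $\delta$. For the NTK we also replace $\log n$ by $\log\min\{n,d\}$ in expectation.

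\item \textbf{Rates without a logarithm:} Ridge regression has expected error $O(1/n)$ when the penalty has order $1/n$ \cite{mr}. That bound diverges as the penalty vanishes. Jun, Cutkosky and Orabona \cite{jco} obtain $O(1/n)$ with no penalty by fitting a random number of the data points, and they conjecture that the randomization in their algorithm is unnecessary. Our lower bound shows that the interpolator of the whole sample has no $O(1/n)$ bound whose constant depends only on the diagonal of the kernel and the norm of the target.

\item \textbf{Lower bounds:} Kernel interpolation can generalize poorly because of label noise \cite{rz,lzl}. Without noise, uniformly distributed samples cost a logarithm in the $L_2$ recovery of Sobolev functions if the target may depend on the sample, and a suitable algorithm avoids this cost for a fixed target \cite{kns}. In classification, a badly chosen consistent hypothesis can lose a logarithm \cite{ao}. We know of no earlier fixed-target lower bound above order $1/n$ for minimum norm interpolation under the present hypotheses.

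\item \textbf{Techniques:} The absence of odd harmonics above degree one in the NTK without bias was pointed out in \cite{basri}. Our example rests on a Gram matrix whose inverse has a bounded diagonal and a large norm. Chalmoukis, Dayan and Hartz \cite{cdh} note that such matrices exist, and prove that they do not arise from complete Pick kernels. Their theorem suggested Step 1 in the proof of Lemma \ref{lem:split}. Lemma \ref{lem:chernoff} uses the matrix Laplace transform method \cite{tropp}, for which dimension-free versions are known \cite{minsker}. Using one part of the sample to locate a small region, and another part to control the error inside it, follows \cite{hanneke}.
\end{itemize}

\section{Problem Statement and Contribution}
Let $\tilde x=(x,b)$, where $x\in\mathbb{R}^d$ is the input and $b$ is a constant bias input. The model of \cite{ss} has $b=1$, and $b=0$ gives a network without bias. The network is
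\[
f(x,w)=\frac1{\sqrt m}\sum_{j=1}^m a_j\sigma(w_j^\top\tilde x),\qquad \sigma(z)=\max(z,0).
\]
The $a_j$ are independent random signs that are not trained, and the $w_j(0)$ are independent $\mathcal N(0,\kappa^2I_{d+1})$ vectors. Given data $(x_i,y_i)_{i=1}^n$, GD performs the updates
\[
w(k+1)=w(k)-\eta\sum_{i=1}^n\big(f(x_i,w(k))-y_i\big)\nabla_wf(x_i,w(k)).
\]
For inputs of norm $\sqrt d$, put $\Lambda=(d+b^2)/2$ and $t=t(x,x')=\tilde x^\top\tilde x'/(d+b^2)$. The NTK is
\begin{equation}\label{eq:kernel}
K(x,x')=\tilde x^\top\tilde x'\,\frac{\pi-\arccos t}{2\pi}=\Lambda(K_0+K_1),\qquad K_0=\frac{t\arcsin t}{\pi},\quad K_1=\frac t2 .
\end{equation}
In particular $K(x,x)=\Lambda$. Let $\phi$ be a feature map for $K$. As in \cite{ss}, the inputs are i.i.d.\ from a distribution $\X$ and the labels are $y=\phi^\top(x)\bar w$. The minimum norm interpolator is
\[
f_{KR}(x)=h^\top(x)H^{-1}Y,\qquad h(x)=(K(x,x_i))_i,\quad H=(K(x_i,x_l))_{i,l},\quad Y=(y_i)_i,
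\]
where the pseudoinverse is used if $H$ is singular. This is the function that GD finds when the width is large and the initialization is small (Lemma \ref{lem:gd}). We study
\[
R=\E_{x\sim\X}\big(y-f_{KR}(x)\big)^2\qquad\text{and}\qquad \mathcal R(n,d,b)=\sup_{\X}\ \sup_{\|\bar w\|\le1}\E R .
\]
The error $R$ is random through the training sample, and both suprema are taken outside the expectation. The bound stated in \cite[Section 5]{ss} for $b=1$ is $C\|\bar w\|^2\sqrt{d\log(1/\delta)/n}$, with probability $1-\delta$. Our contributions are the following.
\begin{itemize}
\item We construct a distribution and a linear target for which $R\ge(1-o(1))\Lambda\log s/(4n)$ with probability $1-o(1)$, where $s=\min\{n,d,\sqrt d/b\}\to\infty$.
\item We prove $\E R\le(1+o(1))\Lambda\log n/(4n)$ for every kernel whose diagonal is at most $\Lambda$. So in high dimension the NTK is asymptotically a worst kernel for noiseless interpolation.
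\item We prove $\E R=O(\Lambda\log d/n)$ for the NTK, for every $n$. In the setting of \cite{ss}, the three results give
\[
\mathcal R(n,d,1)=\Theta\Big(\frac{d\log\min\{n,d\}}{n}\Big).
\]
The same argument gives the optimal rate $\mathcal R(n,d,\sqrt d)=\Theta(d/n)$ for a rescaled bias.
\end{itemize}
Section \ref{sec:lower} contains the lower bound and Section \ref{sec:upper} the upper bounds. They are combined in Section \ref{sec:gen}. Complete proofs are in the appendices.

\subsection{Notation}
Logarithms are natural. The letters $c,C$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute unless we say otherwise. For matrices or kernels, $A\preceq B$ means that $B-A$ is positive semidefinite. Products of kernels are pointwise, and a product of positive semidefinite kernels is positive semidefinite. Let $\rho=b^2/(d+b^2)$, so that $t=\rho+(1-\rho)x^\top x'/d$. The series for $\arcsin$ gives
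\begin{equation}\label{eq:series}
K_0=\sum_{j\ge1}c_jt^{2j},\qquad c_j=\frac1\pi\binom{2j-2}{j-1}\frac{4^{1-j}}{2j-1}=\Theta(j^{-3/2}).
\end{equation}
The targets with $\|\bar w\|\le1$ form the unit ball of the RKHS whichever feature map is used. With $\hat x=\tilde x/\|\tilde x\|$ we take
\[
\phi=\sqrt\Lambda\,\psi,\qquad \psi=(\psi_0,\psi_1),\qquad \psi_0(x)=\big(\sqrt{c_j}\,\hat x^{\otimes 2j}\big)_{j\ge1},\qquad \psi_1(x)=\hat x/\sqrt2 .
\]
Then $\|\psi(x)\|=1$. For a list $S$ of inputs, $P_S$ is the orthogonal projection onto the span of $\{\psi(x):x\in S\}$, and $Q_S=I-P_S$. If $S$ is the training sample, then $f_{KR}(x)=\phi^\top(x)P_S\bar w$, and so
\begin{equation}\label{eq:risk}
R=\Lambda\,\E_x\langle Q_S\bar w,\psi(x)\rangle^2 .
\end{equation}

\subsection{Assumptions}
\begin{itemize}
\item We have $n,d\ge2$ and $0\le b\le\sqrt d$, and $\X$ is supported on the sphere $\|x\|=\sqrt d$.
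\item The labels are $y=\phi^\top(x)\bar w$, where $\|\bar w\|\le1$ and $\bar w$ does not depend on the sample.
\end{itemize}
It is also assumed in \cite{ss} that no two inputs are parallel. Our upper bounds for $f_{KR}$ do not need this. Our main example satisfies it almost surely, because it has a density on the sphere.

The next lemma lets us pass between $f_{KR}$ and a network of finite width. Results of this kind are standard \cite{du,exact,ss}. Appendix \ref{app:gd} proves the version we need, in which the tolerance is arbitrary.

\begin{lemma}\label{lem:gd}
Fix $n,d,b,\bar w$, a distribution $\X$ with a density, and $0<\eta\le1/(n\Lambda)$. For every $\epsilon>0$ there is $\kappa_0>0$ such that the following holds for each $\kappa\in(0,\kappa_0]$ and all sufficiently large $m$. With probability at least $1-\epsilon$ over the sample and the initialization, $w(k)$ converges to a point $w^*$ with zero training loss, and $\E_x(f(x,w^*)-f_{KR}(x))^2\le\epsilon$.
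\end{lemma}

\section{Lower Bound}\label{sec:lower}
We first record what an optimal learning rule achieves. The lemma combines the usual two-point argument with the randomization of \cite{jco}.

\begin{lemma}\label{lem:minimax}
The smallest worst-case expected error of a possibly randomized learning rule lies between $\frac{3\Lambda}{4e(n+1)}$ and $\frac{\Lambda}{n+1}$. Also, for each $\delta\in(0,1)$ there are $\X$ and $\bar w$ such that $R\ge\frac{3\Lambda}8\min\{1,\log(1/\delta)/n\}$ with probability at least $\delta$.
\end{lemma}

The following theorem shows that interpolation falls short of this rate. We read $\sqrt d/b$ as $\infty$ when $b=0$.

\begin{theorem}\label{th:lower}
There is a function $\varepsilon(s)$, tending to $0$ as $s\to\infty$, with the following property. Given $n,d,b$, let $s=\min\{n,d,\sqrt d/b\}$. There are a distribution $\X$ with a density and a unit vector $\beta\in\mathbb{R}^d$ such that the target $y=\beta^\top x/2$ has $\|\bar w\|\le1$ and
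\[
\Prob\Big(R\ge(1-\varepsilon(s))\frac{\Lambda\log s}{4n}\Big)\ge1-\varepsilon(s).
\]
\end{theorem}
\noindent\textbf{Proof Idea:} Take the $N$ vertices of a regular simplex centered at the origin, and tilt them slightly toward a direction $\beta$ orthogonal to the simplex. Call them $z_1,\dots,z_N$. The points $-z_i$ are frequent, and all of them are observed. Each $z_i$ has probability about $\log s/n$, so a few of them are missed. The Gram matrix of the $2N$ points has a single small eigenvalue, and the label vector is its eigenvector. The labels are therefore tiny, yet fitting all of them requires norm about one. The interpolator can save norm by taking comparatively large values of the wrong sign at the missing points. With the right tilt, the squared errors at those points sum to $\Lambda/4$, whichever points they are. See Appendix \ref{app:lower}.

\section{Upper Bounds}\label{sec:upper}
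\subsection{Bound in terms of $n$}
\begin{theorem}\label{th:n}
For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R\le\frac{\Lambda\log(2n/\delta)}{n}\,\min\Big\{1,\frac{\log(2n/\delta)}{4\log n}\Big\}.
\]
Moreover $\E R\le\frac{\Lambda(\log n+2)^2}{4n\log n}$. Both bounds hold for any measurable feature map $\phi$ into a separable Hilbert space with $\|\phi(x)\|^2\le\Lambda$.
\end{theorem}
\noindent\textbf{Proof Idea:} A matrix Chernoff bound costs $\log n$ because it controls all directions at once. We weight it so that the single direction $\bar w$ is exempt from this cost. The error vector $Q_S\bar w$ is a projection of $\bar w$, so its component orthogonal to $\bar w$ has squared norm at most $1/4$. See Appendix \ref{app:n}.

\subsection{Bound in terms of $d$}
Although the feature space is infinite-dimensional, only its linear part can produce a logarithm.

\begin{theorem}\label{th:d}
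For all $n,d,b$,
\[
\mathcal R(n,d,b)\le\frac{C\Lambda}{n}\min\Big\{\log d,\ \frac d{b^2}\Big\}.
\]
\end{theorem}
\noindent\textbf{Proof Idea:} The even part of the kernel satisfies $K_0^2\preceq CK_0$. Split the sample into two parts. Suppose that at a test point $x$ the uncertainty left by each part under $K_0$ is at least a constant times the uncertainty left by the whole sample under $K_0+K_1$. Bessel's inequality in a tensor product shows that such test points contribute $O(\Lambda/n)$. At any other test point, the linear features account for much of the uncertainty. There are only $d+1$ of them, so the total uncertainty of these test points is $O(d/n)$. A matrix Chernoff bound restricted to them costs $\log d$ in place of $\log n$. See Appendix \ref{app:d}.

\section{Generalization}\label{sec:gen}
We now combine the bounds.

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item If $0\le b\le1$, then $\mathcal R(n,d,b)=\Theta(d\log\min\{n,d\}/n)$.
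\item Let $n\to\infty$, with either $b=1$ and $d\ge n^2$, or $b=0$ and $d\ge n$. Then
\[
\mathcal R(n,d,b)=(1+o(1))\frac{d\log n}{8n}.
\]
\item Let $0\le b\le1$, $\delta\le1/4$ and $n\le d^{a}$ for a fixed $a$. The smallest bound on $R$ that holds with probability $1-\delta$ for every $\X$ and $\bar w$ is $\Theta(d\min\{1,\log(n/\delta)/n\})$, with constants depending only on $a$.
\item If $b=\sqrt d$, then $\mathcal R(n,d,b)=\Theta(d/n)$. More generally, along any sequence of triples $(n,d,b)$, the interpolator is within a constant factor of the best learning rule if and only if $\min\{n,d,\sqrt d/b\}$ stays bounded.
\end{enumerate}
\end{corollary}

By Lemma \ref{lem:gd}, the bounds in probability carry over to the trained network. For example, take $b=1$, $d\ge n^2$, and the distribution and target of Theorem \ref{th:lower}. If $\kappa$ is small enough and $m$ is then large enough, Theorems \ref{th:lower} and \ref{th:n} give
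\[
\lim_{k\to\infty}\E_x\big(y-f(x,w(k))\big)^2=(1+o(1))\frac{d\log n}{8n}\qquad\text{with probability }1-o(1).
\]
Hence no increase in the width or in the number of iterations removes the logarithm. Since all our lower bounds are proportional to $\Lambda$, they also show that the constant in the bound of \cite{ss} must depend on $d$ when $d\gg n$.

\section{Conclusions}
Under the hypotheses of \cite{ss}, the generalization bound for GD can be improved to order $d\log\min\{n,d\}/n$ and no further. The gap to the optimal rate comes from the weakness of the odd nonlinear features, and a bias input as large as the input closes it.

Some finer questions remain. For $b=1$ we have not determined the leading constant when $d$ is much smaller than $n^2$, or the dependence on $\delta$ when $n$ is superpolynomial in $d$. Our bounds need not match when $\sqrt d/b$ is unbounded but grows more slowly than every power of $d$. We have also not tried to quantify the width in Lemma \ref{lem:gd}.

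\appendix

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}
Sections \ref{sec:points}--\ref{sec:error} prove the bound for a distribution with finite support. Section \ref{sec:density} replaces it by a distribution with a density. We may assume that $s$ is large. The symbols $o(1)$ and $\sim$ refer to $s\to\infty$, uniformly in $n,d,b$.

\subsection{The inputs and the target}\label{sec:points}
Set
\[
N=\Big\lfloor\frac{s}{\log^2s}\Big\rfloor,\qquad \gamma=\frac{\log s}{N},\qquad \tau=\frac{1-\gamma}{N-1}.
\]
Then $\gamma\to0$, $N\gamma\to\infty$, $N\le d$ and $\rho\le s^{-2}\le N^{-2}$. The $N\times N$ matrix with diagonal entries $1$ and off-diagonal entries $-\tau$ has eigenvalue $\gamma$ on the all-ones vector $\one$ and eigenvalue $1+\tau$ on $\one^\perp$. It is therefore the Gram matrix of unit vectors $u_1,\dots,u_N\in\mathbb{R}^d$. Define
\[
z_i=\sqrt d\,u_i,\qquad \beta=\frac1{\sqrt{N\gamma}}\sum_{i=1}^Nu_i .
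\]
Then $\|\beta\|=1$ and $\beta^\top u_i=\sqrt{\gamma/N}$. Let $\bar w$ be zero on the coordinates of $\psi_0$ and equal to $(\beta,0)$ on those of $\psi_1$. This gives $\|\bar w\|=1$, $\phi^\top(x)\bar w=\beta^\top x/2$, and
\begin{equation}\label{eq:y0}
\langle\bar w,\psi(\pm z_i)\rangle=\pm y_0,\qquad y_0^2=\frac{(1-\rho)\gamma}{2N}\sim\frac{\gamma}{2N}.
\end{equation}

\subsection{The Gram matrix}
Write $K(x,x')/\Lambda=g(x^\top x'/d)$. By \eqref{eq:kernel}, $g(1)=1$ and
\[
g(-1)=-\frac{(1-2\rho)\arccos(1-2\rho)}{\pi}=O(\sqrt\rho)=O(N^{-1}).
\]
Since $0\le K_0\le t^2/2$, we also have
\[
g(\pm\tau)=\pm\frac\tau2+O(\rho+\tau^2)=\pm\frac\tau2+O(N^{-2}).
\]
The Gram matrix of $\psi(z_1),\dots,\psi(z_N),\psi(-z_1),\dots,\psi(-z_N)$ is $G=\left(\begin{smallmatrix}U&V\\V&U\end{smallmatrix}\right)$. Here $U$ has diagonal entries $1$ and off-diagonal entries $g(-\tau)$, and $V$ has diagonal entries $g(-1)$ and off-diagonal entries $g(\tau)$. The eigenvalues of $U\pm V$ on $\one$ and on $\one^\perp$ are, respectively,
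\[
\lambda_\pm=1\pm g(-1)+(N-1)\big(g(-\tau)\pm g(\tau)\big),\qquad
\nu_\pm=1\pm g(-1)-\big(g(-\tau)\pm g(\tau)\big).
\]
Each of $\lambda_+,\nu_+,\nu_-$ equals $1+O(N^{-1})$, while
\[
\lambda_-=1-(N-1)\tau+O(N^{-1})=\gamma+O(N^{-1})\sim\gamma .
\]
In particular $G$ is invertible. With $J=\one\one^\top/N$, the upper left block of $G^{-1}$ is
\begin{equation}\label{eq:block}
\tfrac12\big((U+V)^{-1}+(U-V)^{-1}\big)=A_1(I-J)+A_2J,
\end{equation}
where $A_1=\frac12(\nu_+^{-1}+\nu_-^{-1})\sim1$ and $A_2=\frac12(\lambda_+^{-1}+\lambda_-^{-1})\sim1/(2\gamma)$. The vector $\mathbf y=y_0(\one,-\one)$ of normalized labels satisfies $G^{-1}\mathbf y=\mathbf y/\lambda_-$.

\subsection{Probability conditions}
Define $p$ by $(1-p)^n=2\gamma$. We have $\log(1/(2\gamma))\sim\log s$ and $n\ge s$, so
\begin{equation}\label{eq:p}
p\sim\frac{\log s}{n},\qquad Np=O(1/\log s).
\end{equation}
Let $\X$ give mass $p$ to each $z_i$ and mass $(1-Np)/N\ge1/(2N)$ to each $-z_i$. Let $M$ be the set of indices $i$ such that $z_i$ is not in the sample. The following two conditions hold with probability $1-o(1)$.
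\begin{enumerate}
\item Every $-z_i$ is in the sample. Indeed, this fails with probability at most $Ne^{-n/(2N)}\le se^{-(\log^2s)/2}$.
\item $|M|\sim2\gamma N$. Indeed, $\E|M|=2\gamma N=2\log s\to\infty$. Since $(1-2p)^n\le(1-p)^{2n}$, the variance of $|M|$ is at most its mean, and Chebyshev's inequality applies.
\end{enumerate}

\subsection{The error at the missing points}\label{sec:error}
Assume both conditions. Let $\hat{\mathbf y}$ be the vector of values of $f_{KR}/\sqrt\Lambda$ at the $2N$ points. The interpolator is a combination of the kernel functions of the observed points, so $G^{-1}\hat{\mathbf y}$ vanishes on $M$. It fits the observed labels, so $\mathbf y-\hat{\mathbf y}$ vanishes outside $M$. Hence
\[
(G^{-1})_{MM}\,(\mathbf y-\hat{\mathbf y})_M=(G^{-1}\mathbf y)_M=\frac{y_0}{\lambda_-}\one_M .
\]
Put $q=|M|/N\sim2\gamma$. By \eqref{eq:block}, $\one_M$ is an eigenvector of the positive definite matrix $(G^{-1})_{MM}$, with eigenvalue $A_1(1-q)+A_2q\sim2$. So all entries of $(\mathbf y-\hat{\mathbf y})_M$ are equal and asymptotic to $y_0/(2\gamma)$. By \eqref{eq:y0} and \eqref{eq:p},
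\[
\frac R\Lambda\sim p\,|M|\,\frac{y_0^2}{4\gamma^2}\sim p\cdot2\gamma N\cdot\frac{1}{8\gamma N}=\frac p4\sim\frac{\log s}{4n}.
\]

\subsection{Passing to a density}\label{sec:density}
We use the eigenvalue argument of \cite[Lemma 1]{ss}. Suppose that $n$ inputs have $|t|\le1-\omega$ for every pair, where $\omega>0$. For $j\ge\log(2n)/\omega$, the matrix of the kernel $t^{2j}$ has unit diagonal and off-diagonal entries in $[0,1/(2n)]$. It is therefore $\succeq I/2$. Summing over these $j$ in \eqref{eq:series} gives
\begin{equation}\label{eq:eig}
\lambda_{\min}(H)\ge c\Lambda\sqrt{\omega/\log(2n)} .
\end{equation}

Now fix $n,d,b$. Constants in the rest of this section may depend on them. Let $\X_\epsilon$ be obtained by drawing from $\X$ and then moving to a uniformly random point of the sphere within distance $\epsilon$. This distribution has a density. The construction couples a sample $S=(x_i)$ from $\X$ with a sample $S'=(x_i')$ from $\X_\epsilon$. Condition on $S$, which has finitely many possible values. We claim that $Q_{S'}\bar w\to Q_S\bar w$ in probability as $\epsilon\to0$.

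Since $d\ge2$, with probability tending to one we have $\|x_i'\pm x_l'\|\ge\epsilon^{3/2}$ for all $i\ne l$ and both signs. On this event \eqref{eq:eig} holds with $\omega=\epsilon^3/(4\Lambda)$. Every unit vector of the form $\sum_i\alpha_i\psi(x_i')$ then has $\|\alpha\|=O(\epsilon^{-3/4})$.

Let $u$ be a vector in the range of $Q_S$ with finitely many nonzero coordinates. The function $\langle u,\psi(\cdot)\rangle$ is a polynomial that vanishes on $S$, so it is $O_u(\epsilon)$ on $S'$. It follows that $\|P_{S'}u\|=O_u(\epsilon^{1/4})$. Such vectors $u$ are dense in the range of $Q_S$, because a dense subspace has dense intersection with every closed subspace of finite codimension. Hence $P_{S'}Q_S\bar w\to0$ in probability. Also $Q_{S'}P_S\bar w\to0$, since $\|Q_{S'}\psi(x_i)\|\le\|\psi(x_i)-\psi(x_i')\|$ and $\psi$ is continuous. The claim follows from the identity
\[
Q_{S'}\bar w-Q_S\bar w=Q_{S'}P_S\bar w-P_{S'}Q_S\bar w .
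\]
By \eqref{eq:risk} and the continuity of $\psi$, the error $R$ under $\X_\epsilon$ converges in distribution to the error under $\X$. Taking $\epsilon$ small enough proves the theorem. \qed

\section{Proof of Theorem \ref{th:n}}\label{app:n}
The following lemma is used for both upper bounds.

\begin{lemma}\label{lem:chernoff}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ vectors in a separable Hilbert space with $\|\xi_i\|\le1$, and let $\Sigma=\E\xi_1\xi_1^\top$. Fix a unit vector $u_0$ and numbers $\theta>0$ and $L\ge0$. Define
\[
Z=\sup\big\{(1-e^{-\theta})\,n\langle u,\Sigma u\rangle+L\langle u,u_0\rangle^2:\ \|u\|\le1,\ u\perp\xi_1,\dots,\xi_n\big\}.
\]
Then $\E e^Z\le e^L+n\min\{1,\theta\,\E\|\xi_1\|^2\}$.
\end{lemma}
\begin{proof}
Let
\[
W=Lu_0u_0^\top+(1-e^{-\theta})n\Sigma-\theta\sum_{i=1}^n\xi_i\xi_i^\top,\qquad \lambda=\sup_{\|u\|\le1}\langle u,Wu\rangle .
\]
Then $\lambda\ge Z\ge0$, and it suffices to bound $\E e^\lambda$. We may assume that the dimension is finite. Otherwise we project the $\xi_i$ onto increasing finite-dimensional subspaces that contain $u_0$ and have dense union, and apply monotone convergence to $\lambda$.

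We use the following consequence of Lieb's theorem \cite[Corollary 3.3]{tropp}: if $D$ is a fixed symmetric matrix and $X$ is a random one, then $\E\tr\exp(D+X)\le\tr\exp(D+\log\E e^X)$. For $z\in[0,1]$ we have $e^{-\theta z}\le1-(1-e^{-\theta})z$, so
\[
\log\E e^{-\theta\xi_i\xi_i^\top}\preceq\E e^{-\theta\xi_i\xi_i^\top}-I\preceq-(1-e^{-\theta})\Sigma .
\]
Applying the inequality $n$ times and using the monotonicity of $\tr\exp$, we get
\[
\E\tr(e^W-I)\le\tr\big(e^{Lu_0u_0^\top}-I\big)=e^L-1 .
\]
Since $W\succeq-\theta\sum_i\xi_i\xi_i^\top$, the matrix $W$ has at most $n$ negative eigenvalues, and their absolute values sum to at most $\theta\sum_i\|\xi_i\|^2$. For $z<0$ we have $e^z-1\ge-\min\{1,|z|\}$. Therefore
\[
\tr(e^W-I)\ge e^\lambda-1-\min\Big\{n,\ \theta\sum_i\|\xi_i\|^2\Big\}.
\]
Taking expectations proves the lemma.
\end{proof}

By homogeneity we may assume $\|\bar w\|=1$. Apply Lemma \ref{lem:chernoff} with $\xi_i=\psi(x_i)$, $u_0=\bar w$ and $L=\log n$, and let $\theta\to\infty$. By monotone convergence the limiting variable $Z$ satisfies $\E e^Z\le2n$. Hence
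\begin{equation}\label{eq:tail}
\Prob\big(Z>\log(2n)+z\big)\le e^{-z}\qquad\text{for all } z\ge0.
\end{equation}
Let $v=Q_S\bar w$ and $a=\|v\|^2=\langle v,\bar w\rangle\in[0,1]$. The vector $v$ is orthogonal to every $\xi_i$. By \eqref{eq:risk} and the definition of $Z$, we have $nR/\Lambda+La^2\le aZ$. Thus
\[
\frac{nR}\Lambda\le aZ-La^2\le\min\Big\{Z,\frac{Z^2}{4L}\Big\}.
\]
The first bound now follows from \eqref{eq:tail} with $z=\log(1/\delta)$. Inequality \eqref{eq:tail} also gives $\E Z^2\le(\log(2n)+1)^2+1\le(\log n+2)^2$, which proves the second. The only property of the feature map that we used is $\|\psi(x)\|\le1$. \qed

\section{Proof of Theorem \ref{th:d}}\label{app:d}
We prove a statement about general kernels and then apply it in two ways.

\begin{lemma}\label{lem:split}
Let $\psi=(\psi_0,\psi_1)$ be a measurable feature map into a separable Hilbert space $\mathcal H_0\oplus\mathcal H_1$, with $\|\psi(x)\|\le1$ and $\dim\mathcal H_1\le r$. Suppose that, as kernels,
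\[
\langle\psi_0(x),\psi_0(x')\rangle^2\preceq\Gamma\,\langle\psi(x),\psi(x')\rangle .
\]
If $\|\bar w\|\le1$ and $S$ is an i.i.d.\ sample of size $n\ge6$, then
\[
\E\,\E_x\langle Q_S\bar w,\psi(x)\rangle^2\le\frac{48\,\Gamma+38\log(1+4r)}{n}.
\]
\end{lemma}
\begin{proof}
For a list $A$ of inputs, let $Q^0_A$ be the orthogonal projection onto $\mathcal H_0\cap\operatorname{range}Q_A$. This subspace is the orthogonal complement in $\mathcal H_0$ of $\{\psi_0(x):x\in A\}$. It has codimension at most $r$ in the range of $Q_A$, so $Q_A-Q_A^0$ is a projection of rank at most $r$. Put
\[
\Delta_A(x)=\|Q_A\psi(x)\|,\qquad \Delta^0_A(x)=\|Q^0_A\psi(x)\|=\|Q^0_A\psi_0(x)\| .
\]
Both quantities can only decrease when inputs are added to $A$.

\medskip\noindent\emph{Step 1: a deterministic inequality.}
Let $T=(x_1,\dots,x_{n+1})$ be any list of inputs. Let $A_i$ be the part before $x_i$, let $B_i$ be the part after it, and let $S_i=A_i\cup B_i$. Write $P_T\bar w=\sum_j\alpha_j\psi(x_j)$. The vector $Q_{S_i}\psi(x_i)$ lies in the range of $P_T$ and is orthogonal to $\psi(x_j)$ for $j\ne i$. So the error at $x_i$ after training on $S_i$ is
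\begin{equation}\label{eq:loo}
\langle Q_{S_i}\bar w,\psi(x_i)\rangle=\langle P_T\bar w,Q_{S_i}\psi(x_i)\rangle=\alpha_i\Delta_{S_i}(x_i)^2 .
\end{equation}
The tensor $\Psi=\sum_j\alpha_j\psi_0(x_j)\otimes\psi_0(x_j)$ satisfies $\|\Psi\|^2\le\Gamma\|P_T\bar w\|^2\le\Gamma$ by hypothesis. For each $i$ such that both denominators are nonzero, define the unit vectors
\[
g_i=\frac{Q^0_{A_i}\psi_0(x_i)}{\Delta^0_{A_i}(x_i)},\qquad g_i'=\frac{Q^0_{B_i}\psi_0(x_i)}{\Delta^0_{B_i}(x_i)} .
\]
The $g_i$ are Gram--Schmidt vectors of the sequence $\psi_0(x_1),\psi_0(x_2),\dots$, so the tensors $g_i\otimes g_i'$ are orthonormal. We have $g_i\perp\psi_0(x_j)$ for $j<i$ and $g_i'\perp\psi_0(x_j)$ for $j>i$. Hence $\langle\Psi,g_i\otimes g_i'\rangle=\alpha_i\Delta^0_{A_i}(x_i)\Delta^0_{B_i}(x_i)$, and Bessel's inequality gives
\[
\sum_i\alpha_i^2\,\Delta^0_{A_i}(x_i)^2\,\Delta^0_{B_i}(x_i)^2\le\Gamma .
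\]
Combining this with \eqref{eq:loo},
\begin{equation}\label{eq:regular}
\sum_{i=1}^{n+1}\langle Q_{S_i}\bar w,\psi(x_i)\rangle^2\ \ind\Big\{\Delta_{S_i}(x_i)\le2\min\big(\Delta^0_{A_i}(x_i),\Delta^0_{B_i}(x_i)\big)\Big\}\le16\,\Gamma .
\end{equation}

\medskip\noindent\emph{Step 2: splitting the sample.}
Let $T$ be i.i.d.\ and put $\ell=\lfloor n/6\rfloor\ge n/12$. There are $n+1-4\ell\ge n/3$ indices $i$ for which $A_i$ and $B_i$ both have at least $2\ell$ entries. For one of these indices, the $i$th term of \eqref{eq:regular} has expectation at most $48\Gamma/n$. Fix that index, which is not random, and write $x,A,B,S$ for $x_i,A_i,B_i,S_i$. Then $S$ is an i.i.d.\ sample of size $n$ and $x$ is an independent test point. Let $v=Q_S\bar w$. It remains to prove
\begin{equation}\label{eq:exceptional}
\E\Big[\langle v,\psi(x)\rangle^2\,\ind\{\Delta_S(x)>2\Delta^0_A(x)\}\Big]\le\frac{19\log(1+4r)}n ,
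\end{equation}
together with the same inequality for $B$. The two proofs are identical.

\medskip\noindent\emph{Step 3: the remaining test points have small total uncertainty.}
Let $z_1,\dots,z_{2\ell}$ be the first entries of $B$, and put $D_j=A\cup\{z_1,\dots,z_j\}$. Define
\[
\Omega_j=\{z:\Delta_{D_j}(z)>2\Delta^0_A(z)\},\qquad F_j(z)=\Delta_{D_j}(z)^2\,\ind\{z\in\Omega_j\}.
\]
The functions $F_j$ are pointwise nonincreasing in $j$. For each $j<\ell$ with $z_{j+1}\in\Omega_j$, let $v_j=Q_{D_j}\psi(z_{j+1})/\Delta_{D_j}(z_{j+1})$. These vectors are orthonormal and lie in the range of $Q_A$. Writing $Q_A=Q_A^0+(Q_A-Q_A^0)$, we obtain
\[
\Delta_{D_j}(z_{j+1})=\langle v_j,Q_A\psi(z_{j+1})\rangle\le\Delta^0_A(z_{j+1})+\|(Q_A-Q_A^0)v_j\| .
\]
Since $z_{j+1}\in\Omega_j$, this implies $F_j(z_{j+1})\le4\|(Q_A-Q^0_A)v_j\|^2$. The projection has rank at most $r$, so $\sum_{j=0}^{\ell-1}F_j(z_{j+1})\le4r$. The point $z_{j+1}$ is independent of $D_j$, and $F_\ell\le F_j$. Therefore
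\begin{equation}\label{eq:trace}
\ell\,\E F_\ell(x)\le4r .
\end{equation}

\medskip\noindent\emph{Step 4: concentration on these test points.}
Condition on $D_\ell$ and define $\xi(z)=\ind\{z\in\Omega_\ell\}\,Q_{D_\ell}\psi(z)$. Then $\|\xi(z)\|^2=F_\ell(z)\le1$. Since $v$ lies in the range of $Q_{D_\ell}$,
\[
\langle v,\xi(z)\rangle=\ind\{z\in\Omega_\ell\}\,\langle v,\psi(z)\rangle .
\]
In particular $v$ is orthogonal to the $\ell$ conditionally i.i.d.\ vectors $\xi(z_{\ell+1}),\dots,\xi(z_{2\ell})$. Apply Lemma \ref{lem:chernoff} to them with $\theta=1$ and $L=0$. It gives
\[
(1-e^{-1})\,\ell\ \E_x\big[\langle v,\psi(x)\rangle^2\,\ind\{x\in\Omega_\ell\}\big]\le Z,\qquad \E[e^Z\mid D_\ell]\le1+\ell\,\E_xF_\ell(x).
\]
By \eqref{eq:trace} and Jensen's inequality, $\E Z\le\log(1+4r)$. The event in \eqref{eq:exceptional} implies $x\in\Omega_\ell$, because $\Delta_S\le\Delta_{D_\ell}$. Since $12/(1-e^{-1})<19$, this proves \eqref{eq:exceptional}.
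\end{proof}

We now prove Theorem \ref{th:d}. For $n<6$ it follows from $R\le\Lambda$, so let $n\ge6$. We have
\[
\sum_{i=1}^{j-1}i^{-3/2}(j-i)^{-3/2}\le2(j/2)^{-3/2}\sum_{i\ge1}i^{-3/2}=O(j^{-3/2}).
\]
Comparing coefficients in \eqref{eq:series} gives $K_0^2\preceq CK_0\preceq C(K_0+K_1)$. Lemma \ref{lem:split} with $r=d+1$ now yields $\E R\le C\Lambda\log d/n$.

For the other bound let $b>0$. The kernel $t-\rho$ is positive semidefinite, and $t^2\preceq\pi K_0$. Hence $tK_0\preceq\rho^{-1}t^2K_0\preceq\pi\rho^{-1}K_0^2$, and so
\[
(K_0+K_1)^2=K_0^2+tK_0+t^2/4\preceq\frac C\rho\,(K_0+K_1).
\]
Apply Lemma \ref{lem:split} with the whole feature space as $\mathcal H_0$ and with $r=0$. Since $1/\rho\le2d/b^2$, this gives $\E R\le C\Lambda d/(b^2n)$. \qed

\section{Proof of Lemma \ref{lem:gd}}\label{app:gd}
By \eqref{eq:eig}, $H$ is positive definite almost surely. Choose $\lambda_0>0$ such that $\lambda_{\min}(H)\ge\lambda_0$ with probability at least $1-\epsilon/4$, and condition on a sample with this property. The estimates below are uniform over such samples.

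Let $r(k)=(f(x_i,w(k))-y_i)_i$ and $f_0=(f(x_i,w(0)))_i$. For every input, $\E f(x,w(0))^2=\kappa^2\Lambda$. So there is a number $B$, independent of $m$ and of $\kappa\le1$, such that $\|r(0)\|\le B$ with probability at least $1-\epsilon/4$. Put $D=2B\sqrt{2\Lambda n}/\lambda_0$. Call $w$ \emph{close} if $\|w_j-w_j(0)\|\le D/\sqrt m$ for all $j$.

Let $\chi(x)$ be the fraction of neurons with $|w_j(0)^\top\tilde x|\le D\|\tilde x\|/\sqrt m$. Then $\E\chi(x)\le D/(\kappa\sqrt m)$. Every other neuron has the same activation at $x$ for all close $w$. Let $K^{(m)}(x,x')=\nabla_w f(x,w(0))^\top\nabla_w f(x',w(0))$. This has mean $K(x,x')$ and variance at most $4\Lambda^2/m$. The difference quotients of $\sigma$ lie in $[0,1]$. So whenever $w(k)$ and $w(k+1)$ are both close,
\begin{equation}\label{eq:step}
\big|f(x,w(k+1))-f(x,w(k))+\eta h^\top(x)r(k)\big|\le\eta\,\zeta(x)\|r(k)\|,
\end{equation}
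where
\[
\zeta(x)=\sum_{i=1}^n\Big(|K^{(m)}(x,x_i)-K(x,x_i)|+2\Lambda\big(\chi(x)+\chi(x_i)\big)\Big).
\]
For fixed $\kappa$ we have $\sup_x\E\zeta(x)^2\to0$ as $m\to\infty$. In particular $\sum_i\zeta(x_i)\le\lambda_0/2$ with probability tending to one.

On these events, \eqref{eq:step} and $\eta\|H\|\le\eta n\Lambda\le1$ give $\|r(k+1)\|\le(1-\eta\lambda_0/2)\|r(k)\|$ as long as the iterates are close. In step $k$ each neuron moves by at most $\eta\sqrt{2\Lambda n/m}\,\|r(k)\|$. By induction and the choice of $D$, all iterates are close and $\eta\sum_k\|r(k)\|\le2B/\lambda_0$. Hence $w(k)$ converges to a point $w^*$ with zero loss.

Summing \eqref{eq:step} over $k$ gives
\[
f(x,w^*)=f(x,w(0))-h^\top(x)\,\eta\sum_kr(k)+E(x),\qquad |E(x)|\le2B\zeta(x)/\lambda_0 .
\]
Evaluating this at the training inputs determines $\eta\sum_kr(k)$. Substituting the result back, we get
\[
f(x,w^*)-f_{KR}(x)=\big[f(x,w(0))-h^\top(x)H^{-1}f_0\big]+\big[E(x)-h^\top(x)H^{-1}(E(x_i))_i\big].
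\]
The first bracket has mean square at most $\kappa^2$ times a constant that depends only on $n,\Lambda,\lambda_0$. For fixed $\kappa$, the $L^2(\X)$ norm of the second bracket tends to zero in probability as $m\to\infty$. Choosing $\kappa_0$ small and then $m$ large, and applying Markov's inequality, completes the proof. \qed

\section{Proof of Lemma \ref{lem:minimax}}
For the upper bound, let $S_j$ be the first $j$ inputs and let $x_{n+1}$ be a fresh input. The vectors $Q_{S_j}\psi(x_{j+1})$, $0\le j\le n$, are orthogonal and have norm at most one. Hence $\sum_{j=0}^n\langle Q_{S_j}\bar w,\psi(x_{j+1})\rangle^2\le1$. Interpolating the first $j$ data points, with $j$ uniform on $\{0,\dots,n\}$, therefore has expected error at most $\Lambda/(n+1)$.

For the lower bounds fix an input $z$. We have $t(z,-z)=2\rho-1\in[-1,0]$, so $|\langle\psi(z),\psi(-z)\rangle|\le1/2$ by \eqref{eq:kernel}. Let $\bar w=\pm Q_{\{z\}}\psi(-z)/\|Q_{\{z\}}\psi(-z)\|$. The label at $z$ is zero, and the squared label at $-z$ is at least $3\Lambda/4$. Give $-z$ mass $p$ and give $z$ mass $1-p$. With probability $(1-p)^n$ the sample contains only $z$. In that case any rule has error at least $3\Lambda p/4$ on average over the sign, and $f_{KR}=0$ has at least this error for either sign. The choice $p=1/(n+1)$ proves the first claim. The choice $p=1-\delta^{1/n}\ge\frac12\min\{1,\log(1/\delta)/n\}$ proves the second. \qed

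\section{Proof of Corollary \ref{cor:main}}
Throughout, $d/2\le\Lambda\le d$ and $s=\min\{n,d,\sqrt d/b\}$.
\begin{enumerate}
\item The upper bound is the smaller of those in Theorems \ref{th:n} and \ref{th:d}. Since $s\ge\sqrt{\min\{n,d\}}$, the lower bound follows from Theorem \ref{th:lower} when $\min\{n,d\}$ exceeds an absolute constant. Otherwise it follows from Lemma \ref{lem:minimax}.
\item In both cases $s=n$ and $\Lambda=(1+o(1))d/2$. Apply Theorems \ref{th:lower} and \ref{th:n}.
\item The upper bound follows from Theorem \ref{th:n} and $R\le\Lambda$. Lemma \ref{lem:minimax}, applied with $2\delta$, gives a lower bound of order $d\min\{1,\log(1/\delta)/n\}$. This suffices when $n$ is bounded in terms of $a$. For larger $n$ we have $s\ge n^{\min\{1,1/(2a)\}}$, and Theorem \ref{th:lower} gives a second lower bound of order $d\log n/n$. The larger of the two has the stated order.
\item Theorems \ref{th:n} and \ref{th:d} give $n\mathcal R/\Lambda\le C\min\{\log n,\log d,d/b^2\}$, which is bounded when $s$ is. Theorem \ref{th:lower} shows that $n\mathcal R/\Lambda\to\infty$ when $s\to\infty$. Both claims follow by comparison with Lemma \ref{lem:minimax}. \qed
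\end{enumerate}

\end{document}
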